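\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\al{\alpha}\def\ga{\gamma}\def\de{\delta}\def\ep{\varepsilon}
\def\si{\sigma}\def\ka{\kappa}\def\la{\lambda}
\def\bbe{\bm{\beta}}\def\bth{\bm{\theta}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\ba{\bm{a}}\def\w{\bm{w}}
\def\e{\bm{e}}\def\z{\bm{z}}\def\g{\bm{g}}
\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}\def\Zc{\mathcal{Z}}
\def\R{\mathbb{R}}\def\N{\mathrm{N}}

\title{\bf Sampling Robust Posteriors in Polynomial Time: Contamination Models with Gaussian Covariates and Bounded Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression likelihoods that reject outliers are not log-concave, and little is known about whether their posteriors can be sampled when there are many covariates. We study this question for Gaussian covariates and smooth priors that bound the variance of the response from above and that of the error from below. For the contamination model whose heavy-tailed component is free of the regression parameters, we show that the posterior can be sampled to small total variation error in polynomial time, whatever the values of the outlying responses. The outliers may make up any fixed fraction of the data below one. The sample size must exceed a polynomial in the dimension, and the degrees of both polynomials depend on this fraction, the model and the prior bounds. The key fact is that the likelihood solves the heat equation. Sampling can become NP-hard, still with Gaussian covariates, if the error scale is fixed or is shared by the heavy-tailed component. For smooth heavy-tailed location-scale errors, we prove that, unless NP $=$ RP, a single differential inequality is necessary and sufficient for polynomial-time sampling at all outlier fractions and all prior bounds. Student's $t$-distribution satisfies it exactly when it has at least one degree of freedom.
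\end{abstract}

\section{Introduction}
\label{sec:introduction}

A posterior distribution is called robust if it forgets observations that move far away from the rest of the data \citep{ohagan1979}. This property is now well understood in location-scale and regression models \citep[e.g.,][]{desgagne2015,gagnon2020,hamura2022,gagnon2025}. To benefit from it, however, one has to draw from the posterior, and this is where robust models are least understood.

The general theory of polynomial-time sampling concerns log-concave densities \citep{lovasz2006}, and a log-concave error density never rejects an outlier. Robust posteriors can have many modes, in which Markov chains become trapped \citep{justel1996,agrawal2026}. It is thus natural to ask whether the difficulty lies in the algorithms or in the posteriors themselves, and whether some robust models are better than others in this respect.

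Most of the literature uses the following model for responses $y_1,\dots,y_n$ and covariates $\x_1,\dots,\x_n\in\R^p$:
\begin{align}
\label{eq:model_1}
y_i\sim f((y_i-\x_i^\top\bbe)/\si)/\si,\qquad i=1,\dots,n,
\end{align}
where $f$ is a heavy-tailed density. This form includes mixtures of the type of \citet{box1968}, in which both components are scaled by $\si$. \citet{hamura2024} studied instead the contamination model
\begin{align}
\label{eq:model_2}
y_i\sim(1-s)\N(y_i|\x_i^\top\bbe,\si^2)+sf_1(y_i),\qquad i=1,\dots,n,
\end{align}
where $s\in(0,1)$ and the heavy-tailed density $f_1$ involves neither $\bbe$ nor $\si$. They proved that the posterior is robust to any number of outliers if the prior has light enough tails. They also noted that, under a conjugate prior, the posterior is a finite mixture of known distributions. That mixture has $2^n$ terms.

In this paper, we show that the posterior of model (\ref{eq:model_2}) can be sampled in polynomial time, even if most of the responses are chosen by an adversary. We assume that the covariates are Gaussian (or have a density dominated by a multiple of the Gaussian one), that the prior is smooth and supported on a fixed bounded region, that a fixed positive fraction of the data follows the normal linear model, and that $n$ exceeds a polynomial in $p$. No starting point near a mode is required. To our knowledge, this is the first such guarantee for an outlier-rejecting posterior in growing dimension with a majority of outliers. The exponents are large and depend on the fixed constants, so the result concerns complexity and does not provide a practical sampler.

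We also show that this property is easily lost. With the same covariates, sampling can be NP-hard if $\si$ in (\ref{eq:model_2}) is fixed at its true value, even with a minority of outliers. It can also be NP-hard, with a large fraction of outliers, if $f_1$ is scaled by $\si$ and centered at the regression line. For model (\ref{eq:model_1}) with a smooth heavy-tailed $f$, we determine exactly when sampling is polynomial for all outlier fractions and all prior bounds, assuming NP $\ne$ RP.

The following calculation explains the difference. Write $q(y|t,v)$ for the density of a response with linear predictor $t$ and squared scale $v=\si^2$. Suppose that some covariates are unrelated to everything else, and give them coefficients $\w$. This adds noise $\sqrt\tau Z$ to the predictor, where $\tau=\|\w\|^2$ and $Z\sim\N(0,1)$. If $\log q$ is not concave in $t$, such noise may improve the fit. Then every $\w$ on a high-dimensional sphere is nearly a mode, and a slight dependence of the outliers on the covariates can write a hard optimization problem on that sphere. Under model (\ref{eq:model_2}), however, $E\,q(y|t+\sqrt\tau Z,v)=q(y|t,v+\tau)$, because $f_1$ is free of the parameters. Jensen's inequality gives
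\begin{align}
\label{eq:jensen}
E\log q(y|t+\sqrt\tau Z,v)\le\log q(y|t,v+\tau)\qquad\text{for every }y .
\end{align}
Whatever the responses are, it is therefore better to enlarge $\si$ than to fit noise. We prove that, for arbitrary responses, all but a bounded number of directions of the covariates behave like noise. Inequality (\ref{eq:jensen}) controls those directions, and the few that remain can be searched.

Section~\ref{sec:model} gives the conditions for polynomial-time sampling and for hardness. Section~\ref{sec:example} checks them for several error distributions. The theorems are proved in the Supplementary Material.

\section{Contamination Models and Posterior Sampling}
\label{sec:model}

To treat both models at once, let $q(y|t,v)$ be a positive density in $y$ for each $t\in\R$ and $v>0$, and put $\rho(y,t,v)=-\log\{q(y|t,v)/q(y|0,1)\}$. The posterior is
\begin{align*}
p(\bbe,v|\y)\propto\pi(\bbe,v)\exp\Big\{-\sum_{i=1}^n\rho(y_i,\x_i^\top\bbe,v)\Big\}.
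\end{align*}
For fixed $0<v_0<v_1$, the prior is supported on
\begin{align}
\label{eq:support}
\Theta=\{(\bbe,v)\in\R^p\times(0,\infty): v\ge v_0,\ v+\|\bbe\|^2\le v_1\}.
\end{align}
With standard normal covariates, $v+\|\bbe\|^2$ is the variance of a response from the normal linear model. We assume that $\log\pi$ is twice continuously differentiable on $\Theta$, with gradient and Hessian of norm at most a constant times $p$. The uniform prior qualifies. So does the restriction to $\Theta$ of the normal-inverse gamma prior used by \citet{hamura2024}.

The data are generated as follows. The covariates are independent, with a common density at most $\Gamma$ times that of $\N(\bm 0,\bm I_p)$, for a fixed $\Gamma\ge1$. The indices are divided, in advance, into unknown sets $\Kc$ and $\Lc$ with $|\Kc|\ge\ga n$, where $\ga>0$ is fixed. For $i\in\Kc$, we have $y_i\sim\N(\x_i^\top\bbe_*,v_*)$ independently, with unknown $(\bbe_*,v_*)\in\Theta$. The outliers $\y_\Lc$ are arbitrary and may depend on all the other data.

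We say that the posterior is \emph{tractable at $\ga$} if there are a constant $K$ and a randomized algorithm with the following property, for all $p$ and all $n\ge Kp^K$. With probability at least $1-Kp^K/n$ over the covariates and $\y_\Kc$, for every $\y_\Lc$ and every $\ep\in(e^{-n/K},1)$, the algorithm stops within $K(n/\ep)^K$ operations and its output is within total variation distance $\ep$ of $p(\bbe,v|\y)$. We assume that $\rho$ and the unnormalized $\pi$ can be evaluated in polynomial time, and count each evaluation as one operation. As is usual in continuous sampling, rounding errors are ignored.

Suppose that $\rho$ is three times continuously differentiable in $(t,v)$ and that, for each compact interval $I\subset(0,\infty)$, there is an integer $M$ such that
\begin{align}
\label{eq:regular}
|\partial_t^j\partial_v^k\rho(y,t,v)|\le M(1+|t|)^M,\qquad j+k\le3,\quad y,t\in\R,\quad v\in I .
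\end{align}
That is, the influence of an observation is bounded uniformly in its value. Our main condition is an infinitesimal form of (\ref{eq:jensen}): for some $c\in[0,1]$,
\begin{align}
\label{eq:heat}
J(y,t,v)=\partial_t^2\rho(y,t,v)-2c\,\partial_v\rho(y,t,v)\ge0\qquad\text{for all }y,t,v .
\end{align}

\begin{thm}
\label{thm:tractable}
Suppose that (\ref{eq:regular}) and (\ref{eq:heat}) hold and that, for each $(t,v)$, $J(\cdot,t,v)$ is positive on a set of positive Lebesgue measure. Then the posterior is tractable at every $\ga>0$. In particular, this is true of model (\ref{eq:model_2}) for every $s\in(0,1)$ and every $f_1$ such that $1/f_1$ is bounded by a polynomial.
\end{thm}

The last condition covers all the densities $f_1$ allowed in Theorem~1 of \citet{hamura2024}. For these densities, $\rho(y_i,\x_i^\top\bbe,v)\to0$ uniformly on $\Theta$ as $|y_i|\to\infty$, so the posterior is both robust and tractable. The constant $K$ depends on $\ga$, $\Gamma$, $v_0$, $v_1$, the model and the constant in the prior condition. Some dependence on $\ga$ and the signal-to-noise ratio should be expected, in view of the statistical query lower bounds for regression with a majority of outliers \citep{diakonikolas2021b}.

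Next, we show that sampling is hard as soon as noise can improve the fit. For a distribution $P$ on $\R$, let
\begin{align*}
\ell_P(\tau,v)=E\rho(Y,\sqrt\tau Z,v),
\end{align*}
where $Y\sim P$ and $Z\sim\N(0,1)$ are independent. Recall that NP $=$ RP would mean that every problem in NP has a randomized polynomial-time algorithm.

\begin{thm}
\label{thm:hard}
Suppose that (\ref{eq:regular}) holds, that $\rho$ is continuous in $y$, and that $y\mapsto E\,\partial_t^3\rho(y,\sqrt\tau Z,v)$ is non-constant for all $\tau,v>0$. Let $P=\ga_0\N(0,v_*)+(1-\ga_0)G$, where $0<\ga_0<1$, $(\bm0,v_*)\in\Theta$ and $G$ has finite support. Suppose that
\begin{align}
\label{eq:noise}
\min_{(\bbe,v)\in\Theta}\ell_P(\|\bbe\|^2,v)<\min_{(\bm0,v)\in\Theta}\ell_P(0,v).
\end{align}
Then, unless {\rm NP $=$ RP}, the posterior is not tractable at any $\ga<\ga_0$. This holds even for standard normal covariates, independent and identically distributed observations, and $\ep=1/2$. It also holds when the scale is known, that is, when $\Theta=\{\bbe:\|\bbe\|\le R\}\times\{1\}$ for some $R>0$.
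\end{thm}

Since $\partial_\tau\ell_P(0,v)=E\,\partial_t^2\rho(Y,0,v)/2$, condition (\ref{eq:noise}) holds whenever this expectation is negative at a minimizer $\hat v<v_1$ of $\ell_P(0,\cdot)$. Also, if (\ref{eq:noise}) holds with $G$ in place of $P$, then it holds for all small $\ga_0$, by continuity.

For model (\ref{eq:model_1}), the two theorems leave no gap. Let $\psi=-f'/f$ be twice continuously differentiable, and suppose that
\begin{align}
\label{eq:smooth}
\sup_{u\in\R}\,(1+|u|)^{1+j}|\psi^{(j)}(u)|<\infty,\qquad j=0,1,2 .
\end{align}
This class contains the Student's $t$-distributions, their mixtures with a normal distribution, and log-regularly varying distributions such as the one in Section~\ref{sec:example}. It does not contain densities with a kink, such as the log-Pareto-tailed normal.

\begin{thm}
\label{thm:dichotomy}
Consider model (\ref{eq:model_1}) under (\ref{eq:smooth}). If there is $c\in[0,1]$ such that
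\begin{align}
\label{eq:psi}
\psi'(u)+c\{u\psi(u)-1\}\ge0\qquad\text{for all }u\in\R,
\end{align}
then the posterior is tractable for all $0<v_0<v_1$ and all $\ga>0$. If there is no such $c$, then, unless {\rm NP $=$ RP}, there are $0<v_0<v_1$ and $\ga>0$ for which it is not tractable.
\end{thm}

The proof of the second statement takes $v_0$ close to $v_1$ and $\ga$ small. In the hard examples of Section~\ref{sec:example}, the prior bounds may be arbitrary. Table~\ref{table:models} summarizes those examples. It shows that tail weight alone does not decide tractability.

\begin{table}[!htbp]
\centering
\caption{Models and conclusions of Theorems~\ref{thm:tractable} and \ref{thm:hard}. Here $y_0$ solves $(1-s)\N(y_0|0,1)=sf_1(y_0)$.}
\label{table:models}
\vspace{6pt}
{\small
\begin{tabular}{lcl}\toprule
Model & Condition (\ref{eq:heat}) & Sampling\\ \midrule
Model (\ref{eq:model_2}) & $c=1$ & tractable at every $\ga$\\
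Model (\ref{eq:model_2}), $\si=1$ known & -- & hard if $1-\ga>4/(2+y_0^2)$\\
Normal and wide $t$, both scaled by $\si$ & fails & hard for small $\ga$\\
Student's $t$, $\al\ge1$ degrees of freedom & $c=1/\al$ & tractable at every $\ga$\\
Student's $t$, $\al<1$ & fails & hard for small $\ga$\\
Log-regularly varying density (\ref{eq:lrv}) & $c=1$ & tractable at every $\ga$\\ \bottomrule
\end{tabular}}
\end{table}

These results differ from earlier guarantees in the target and in the number of outliers. \citet{bhatia2019} approximate the log-concave posterior of the uncontaminated data, with an error that grows with the fraction of outliers. \citet{nickl2024} sample certain non-log-concave posteriors for well-specified data, using log-concavity near the true parameter. In Theorem~\ref{thm:tractable}, the target is the robust posterior itself, which may be multimodal and far from $\bbe_*$. On the negative side, several robust estimators are NP-hard to compute for worst-case data \citep{bernholt2006}, and there are statistical query and low-degree lower bounds for estimation with Gaussian covariates \citep{diakonikolas2021b,diakonikolas2026}. Theorem~\ref{thm:hard} applies to all algorithms even though the covariates are Gaussian.

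Several ingredients come from earlier work. The threshold of one degree of freedom is classical for unimodality of the location-scale $t$ likelihood \citep{copas1975,kent1991}, although unimodality fails in regression \citep{gabrielsen1982}. Finding a few relevant directions from Hermite moment tensors is a method of learning theory \citep{diakonikolas2021a,chen2025}; Lemma~1 in the Supplementary Material adapts it to likelihoods with arbitrary responses. Removing non-convexity by an auxiliary Gaussian variable follows \citet{koehler2022} and \citet{montanari2024}. The cubic form in the hardness proof is due to \citet{nesterov2003}.

\section{Examples}
\label{sec:example}

Here, we verify the entries of Table~\ref{table:models}. We write $\phi$ for the standard normal density and $S(h)=\log(1+e^h)$.

First, consider model (\ref{eq:model_2}) with $1/f_1(y)\le C(1+|y|)^m$. Up to a function of $y$, we have $\rho=-S(h)$, where
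\begin{align*}
h=h(y,t,v)=\log\frac{(1-s)\N(y|t,v)}{sf_1(y)} .
\end{align*}
The function $S$ and its first three derivatives are at most $e^h$ in absolute value. The derivatives of $h$ are polynomials in $y-t$. For $v$ in a compact interval,
\begin{align*}
e^h\le C'(1+|t|)^m(1+|y-t|)^me^{-(y-t)^2/(2v)} .
\end{align*}
Hence (\ref{eq:regular}) holds. Since $f_1$ is free of $(t,v)$, the density solves the heat equation $\partial_t^2q=2\partial_vq$. With $c=1$, this gives
\begin{align*}
J=\Big(\frac{\partial_tq}{q}\Big)^2-\frac{\partial_t^2q-2\partial_vq}{q}=\Big(\frac{\partial_tq}{q}\Big)^2,
\end{align*}
which is positive for $y\ne t$. Thus Theorem~\ref{thm:tractable} applies.

Second, fix $\si=1$ in the same model, and let $f_1$ be continuous. Gaussian integration by parts gives
\begin{align*}
E\,\partial_t^3\rho(y,\sqrt\tau Z,v)=-\tau^{-3/2}E[(Z^3-3Z)S(h(y,\sqrt\tau Z,v))].
\end{align*}
This tends to $0$ as $y\to\infty$, by dominated convergence. For large $y$, the range $Z<\sqrt3$ contributes $O(e^{h(y,\sqrt{3\tau},v)})$ to the last expectation. The integrand is nonnegative elsewhere, and the range $2\le Z\le3$ contributes at least a constant times $e^{h(y,2\sqrt\tau,v)}$, which is of larger order. So the function is nonzero for large $y$, and hence non-constant. With $b=S'(h(y,0,1))\in(0,1)$, we have $\partial_t^2\rho(y,0,1)=b-b(1-b)y^2\le1$. Suppose that $y_0$ is a point at which the two components are equally likely, so that $b=1/2$, and let $G$ be the point mass at $y_0$. Then
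\begin{align*}
2\,\partial_\tau\ell_P(0,1)\le\ga_0+(1-\ga_0)\Big(\frac12-\frac{y_0^2}4\Big)=1-(1-\ga_0)\frac{2+y_0^2}{4}.
\end{align*}
By Theorem~\ref{thm:hard}, sampling is hard once the allowed fraction of outliers exceeds $4/(2+y_0^2)$. This bound is $4/11$ when $y_0=3$, and it tends to zero as $s\to0$. Knowing the scale therefore makes the computation harder.

Third, for Student's $t$-distribution with $\al$ degrees of freedom, let $b=\al/(\al+u^2)$. Then $\al\psi'(u)=(\al+1)(2b^2-b)$ and $u\psi(u)=(\al+1)(1-b)$, so that
\begin{align*}
\al\psi'(u)+u\psi(u)-1=(\al+1)\{1-2b(1-b)\}-1\ge(\al-1)/2 .
\end{align*}
For $\al\ge1$, condition (\ref{eq:psi}) holds with $c=1/\al$. For $\al<1$, take any $\hat v\in(v_0,v_1)$ and let $G$ be the point mass at $\sqrt{\hat v}$. Since $u\psi(u)$ increases through $1$ at $u=1$, the function $\ell_G(0,\cdot)$ has a unique and non-degenerate minimum at $\hat v$. As $\psi'(1)=(\al-1)/(\al+1)<0$, condition (\ref{eq:noise}) holds. The other assumptions of Theorem~\ref{thm:hard} follow from (\ref{eq:smooth}); see the proof of Theorem~\ref{thm:dichotomy}.

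Fourth, consider model (\ref{eq:model_1}) with $f(u)=(1-s)\phi(u)+sg(u/k)/k$, where $g$ is any Student's $t$-density. We show that (\ref{eq:noise}) holds when $k$ is large, for given $s$, $g$, $v_0$ and $v_1$. Up to a constant, $-\log f(u)=-\log g(u/k)-S(h_k(u))$, where $h_k(u)=\log[(1-s)k\phi(u)/\{sg(u/k)\}]$. The smallest positive root $u_k$ of $h_k$ satisfies $u_k^2\sim2\log k$. Fix $v'\in(v_0,v_1)$, and let $G$ put mass $1-1/k$ at $k\sqrt{v'}$ and mass $1/k$ at $u_k\sqrt{v'}$. Up to a constant, and uniformly on $[v_0,v_1]$,
\begin{align*}
\ell_G(0,v)=\tfrac12\log v-\log g(\sqrt{v'/v})+O(k^{-1}\log k).
\end{align*}
By the preceding paragraph, any minimizer satisfies $\hat v=v'+O(\{k^{-1}\log k\}^{1/2})$. After division by $\sqrt{\hat v}$, the first atom has $\psi'=O(k^{-2})$. The second has $h_k=o(1)$, and hence $\psi'=-\{1/4+o(1)\}u_k^2$. Therefore $\partial_\tau\ell_G(0,\hat v)<0$ for large $k$, and sampling is hard for small $\ga$. The same density $g(\cdot/k)/k$, used as $f_1$ in model (\ref{eq:model_2}), gives a tractable posterior at every $\ga$.

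Finally, model (\ref{eq:model_1}) can be tractable with log-regularly varying tails. Let
\begin{align}
\label{eq:lrv}
f(u)\propto(1+u^2)^{-1/2}\{1+\log(1+u^2)\}^{-4},
\end{align}
and put $b=1/(1+u^2)$, $a=b(1-b)$ and $l=1-\log b$. Then $\psi(u)=ub(1+8/l)$, which satisfies (\ref{eq:smooth}), and
\begin{align*}
\frac l2\{\psi'(u)+u\psi(u)-1\}=4\Big(1-2a-\frac{2a}l\Big)-al .
\end{align*}
We have $a\le1/4$, $al\le1/4+1/e<0.62$, and $a/l\le b(1-b)/(2-b)\le3-2\sqrt2<0.172$. The right-hand side is thus larger than $4\times0.156-0.62>0$, and (\ref{eq:psi}) holds with $c=1$.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large\bf Supplementary Material for ``Sampling Robust Posteriors in Polynomial Time: Contamination Models with Gaussian Covariates and Bounded Priors''}
\end{center}

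Throughout, $Z\sim\N(0,1)$ and $\g\sim\N(\bm0,\bm I_p)$ are independent of the data. Constants never depend on $n$, $p$ or the data, and $C$ may change from line to line.

\section{A Basic Lemma}

The lemma below is deterministic. It says that, for any responses, the covariates outside a subspace of bounded dimension act on the log-likelihood like independent noise. Its only assumption on the design is that
\begin{align}
\label{eq:design}
\frac1n\sum_{i=1}^nQ(\x_i)^2\le2\Gamma\,EQ(\g)^2\qquad\text{for all polynomials $Q$ of degree at most $d$}.
\end{align}

\begin{lem}
\label{lem:subspace}
Suppose that (\ref{eq:regular}) holds. Let $I\subset(0,\infty)$ be a compact interval, and let $B\ge1$ and $\de>0$. Then there are constants $d$ and $D$ with the following property. If (\ref{eq:design}) holds, then for every $\y\in\R^n$ one can compute, in time polynomial in $n$ and $p$, a subspace $V\subset\R^p$ of dimension at most $D$ such that
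\begin{align}
\label{eq:subspace}
\Big|\frac1n\sum_{i=1}^n\rho(y_i,\x_i^\top(\ba+\w),v)-\frac1n\sum_{i=1}^nE\rho(y_i,\x_i^\top\ba+\|\w\|Z,v)\Big|\le\de
\end{align}
for all $\ba\in V$, $\w\in V^\perp$ and $v\in I$ with $\|\ba+\w\|\le B$.
\end{lem}

\begin{proof}
First, we approximate $\rho$ by polynomials in $t$. Let $W(t)=\exp\{t^2/(8B^2)\}$ and $\eta=\de/(20\sqrt{2\Gamma})$. Note that $EW(bZ)^2\le\sqrt2$ for $0\le b\le B$.

By (\ref{eq:regular}), $\rho/W\to0$ as $|t|\to\infty$, the ratio $\partial_v\rho/W$ is bounded, and $\rho$ is locally Lipschitz in $t$, all uniformly in $y$ and $v\in I$. Linear interpolation therefore gives grid points $t_1,\dots,t_m$, continuous compactly supported functions $\chi_1,\dots,\chi_m$, and a finite set $I'\subset I$ such that
\begin{align*}
\Big|\rho(y,t,v)-\sum_{j=1}^m\rho(y,t_j,v')\chi_j(t)\Big|\le\eta W(t)
\end{align*}
for all $y,t\in\R$ and $v\in I$, where $v'$ is a point of $I'$ nearest to $v$. Let $b_0\ge1$ bound all the values $|\rho(y,t_j,v')|$.

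Polynomials divided by $W$ are dense in $C_0(\R)$. Indeed, if a finite signed measure $\mu$ annihilates them, then $\mu/W$ has an entire Fourier transform whose derivatives all vanish at the origin, so $\mu=0$. Choose polynomials $P_j$ with $|\chi_j-P_j|\le\eta W/(mb_0)$, and put
\begin{align*}
\tilde\rho(y,t,v)=\sum_{j=1}^m\rho(y,t_j,v')P_j(t).
\end{align*}
Then $|\rho-\tilde\rho|\le2\eta W(t)$. We also have $|\rho-\tilde\rho|\le C_1(1+t^2)^l$ for some constants $C_1$ and $l\in\mathbb N$.

Choose $T$ so that the $L^2$ norm of $C_1(1+b^2Z^2)^lb^2Z^2/T^2$ is at most $\eta/5$ for all $b\le B$. Choose a Taylor polynomial $W_0$ of $W$ with $W\le2W_0$ on $[-T,T]$; it satisfies $0\le W_0\le W$ everywhere. Then the polynomial
\begin{align*}
R(t)=4\eta W_0(t)+C_1(1+t^2)^lt^2/T^2
\end{align*}
satisfies $|\rho-\tilde\rho|\le R(t)$ everywhere, and $ER(bZ)^2\le(5\eta)^2$ for $b\le B$. Let $d$ be at least the degrees of $R$ and of all $P_j$.

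Let $\bbe=\ba+\w$. The polynomial $\x\mapsto ER(\x^\top\ba+\|\w\|Z)$ is the Gaussian conditional expectation of $R(\x^\top\bbe)$ given the projection of $\x$ onto $V$. Hence both polynomials have Gaussian $L^2$ norm at most $5\eta$. By (\ref{eq:design}) and the Cauchy--Schwarz inequality, replacing $\rho$ by $\tilde\rho$ changes each average in (\ref{eq:subspace}) by at most $5\eta\sqrt{2\Gamma}=\de/4$. This is true for every subspace $V$. It remains to choose $V$ so that (\ref{eq:subspace}) holds for $\tilde\rho$ with $\de/2$ in place of $\de$.

Define the symmetric Hermite tensors $H_k$ by
\begin{align*}
\exp(\x^\top\bbe-\|\bbe\|^2/2)=\sum_{k\ge0}\langle H_k(\x),\bbe^{\otimes k}\rangle/k! .
\end{align*}
For every symmetric tensor $A$ of order $k$, we have $E\langle H_k(\g),A\rangle^2=k!\|A\|_F^2$. The Hermite expansion of $P_j$ is
\begin{align*}
P_j(\x^\top\bbe)=\sum_{k=0}^dc_{jk}\langle H_k(\x),\bbe^{\otimes k}\rangle,\qquad c_{jk}=EP_j^{(k)}(\|\bbe\|Z)/k!,
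\end{align*}
and the coefficients are bounded for $\|\bbe\|\le B$. Taking the conditional expectation given the projection of $\x$ onto $V$ replaces $\bbe^{\otimes k}$ by $\ba^{\otimes k}$, as the generating function shows. The difference in (\ref{eq:subspace}) for $\tilde\rho$ therefore equals
\begin{align}
\label{eq:hermite}
\sum_{j=1}^m\sum_{k=1}^dc_{jk}\langle A_{jkv'},\bbe^{\otimes k}-\ba^{\otimes k}\rangle,\qquad
A_{jkv'}=\frac1n\sum_{i=1}^n\rho(y_i,t_j,v')H_k(\x_i).
\end{align}
For each of these tensors $A$, condition (\ref{eq:design}) gives
\begin{align*}
\|A\|_F^2=\frac1n\sum_{i=1}^n\rho(y_i,t_j,v')\langle H_k(\x_i),A\rangle\le b_0\sqrt{2\Gamma k!}\,\|A\|_F .
\end{align*}
Regard each $A_{jkv'}$ as a $p\times p^{k-1}$ matrix, and let $\Sigma=\sum_{j,k,v'}A_{jkv'}A_{jkv'}^\top$. The number of terms is constant, so the trace of $\Sigma$ is at most a constant $C_2$.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues larger than $\zeta^2$. Then $\dim V\le C_2/\zeta^2$, and $\|A_{jkv'}^\top\w\|\le\zeta\|\w\|$ for $\w\in V^\perp$. The tensor $\bbe^{\otimes k}-\ba^{\otimes k}$ is a sum of $k$ products, each with one factor $\w$ and with the other factors equal to $\bbe$ or $\ba$. By symmetry of $A_{jkv'}$, its inner product with $A_{jkv'}$ is at most $k\zeta B^k$ in absolute value. Thus (\ref{eq:hermite}) is at most $C_3\zeta$ in absolute value, and we take $\zeta=\de/(2C_3)$. Each tensor has at most $p^d$ entries, so $V$ is computed in polynomial time.
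\end{proof}

\section{Proof of Theorem 1}

The assumptions were verified for model (\ref{eq:model_2}) in Section~\ref{sec:example}, so we prove the general statement. Let $B=\sqrt{v_1}+1$ and $I=[v_0/2,v_1]$, and let $M$ be as in (\ref{eq:regular}). The degree $d\ge M+3$ is fixed in Step 2. The constants $\ka$, $C_0$, $r$ and $\de$ below do not depend on it.

\medskip\noindent{\it Step 1: Two events.}
Consider the empirical Gram matrix of the orthonormal Hermite basis of the polynomials of degree at most $d$. Its size is at most $(p+1)^d$. By the assumption on the covariates, its mean has eigenvalues at most $\Gamma$, and each entry has variance at most $C/n$. By Chebyshev's inequality in the Frobenius norm, (\ref{eq:design}) holds with probability at least $1-Cp^{2d}/n$. Fix covariates for which it holds.

We claim that there is a constant $\ka>0$ such that, for $n\ge Cp$ and with probability at least $1-e^{-n/C}$ over $\y_\Kc$,
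\begin{align}
\label{eq:J}
\frac1n\sum_{i\in\Kc}J(y_i,\x_i^\top\ba+z,v)\ge4\ka\qquad\text{for all }\|\ba\|\le B,\ |z|\le B,\ v\in I .
\end{align}
Let $T^2=8\Gamma B^2/\ga$. By (\ref{eq:design}) for linear polynomials, each $\ba$ with $\|\ba\|\le B$ has $|\x_i^\top\ba|>T$ for at most $\ga n/4$ indices. Hence at least $\ga n/2$ indices in $\Kc$ have both $|\x_i^\top\ba|\le T$ and $|\x_i^\top\bbe_*|\le T$. The integral $\int\min\{1,J(y,t,v)\}\N(y|\mu,v_*)dy$ is positive and continuous in $(t,v,\mu,v_*)$. It is therefore at least some $m_0>0$ for $|t|\le T+B$, $|\mu|\le T$ and $v,v_*\in I$. Put $\chi(t)=\min\{1,(T+1-|t|)_+\}$ and
\begin{align*}
\Xi(\ba,z,v)=\frac1n\sum_{i\in\Kc}\chi(\x_i^\top\ba)\min\{1,J(y_i,\x_i^\top\ba+z,v)\}.
\end{align*}
Its mean is at least $\ga m_0/2$. By Hoeffding's inequality, it falls below $\ga m_0/4$ with probability at most $\exp(-n\ga^2m_0^2/8)$. By (\ref{eq:regular}), each summand is Lipschitz in $(\x_i^\top\ba,z,v)$, so (\ref{eq:design}) shows that $\Xi$ has a bounded Lipschitz constant. A union bound over a net of $C^{p+2}$ points gives (\ref{eq:J}) with $4\ka=\ga m_0/8$.

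Neither event involves $\y_\Lc$. From now on, we assume both and let $\y_\Lc$ be arbitrary.

\medskip\noindent{\it Step 2: Growth and convexity outside a subspace.}
Change variables to $\bth=(\bbe,\xi)$, where $\xi=v+c\|\bbe\|^2$. The Jacobian is one, and $\Theta$ becomes the convex set
\begin{align*}
\Theta'=\{(\bbe,\xi):c\|\bbe\|^2\le\xi-v_0,\ (1-c)\|\bbe\|^2\le v_1-\xi\}.
\end{align*}
It is contained in the convex set $\Theta^+=\{(\bbe,\xi):\|\bbe\|\le B,\ \xi\le v_1,\ \xi-c\|\bbe\|^2\ge v_0/2\}$. On $\Theta^+$, define
\begin{align*}
L(\bbe,\xi)=\frac1n\sum_{i=1}^n\rho(y_i,\x_i^\top\bbe,\xi-c\|\bbe\|^2).
\end{align*}
By (\ref{eq:regular}), a derivative of $L$ of order at most three along unit vectors is bounded by a constant times
\begin{align*}
\sup_{\|\bm b\|\le B}\frac1n\sum_{i=1}^n(1+|\x_i^\top\bm b|)^{M+3}.
\end{align*}
By (\ref{eq:design}), all these derivatives are bounded by a constant $C_0\ge1$. Put
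\begin{align*}
r=\min\{1,\sqrt{v_0/2},\ka/(4C_0)\},\qquad\de=\ka r^2/4 .
\end{align*}
Take $d$, $D$ and $V$ from Lemma~\ref{lem:subspace}, increasing $d$ to $M+3$ if necessary. We write $\bbe=\ba+\w$ with $\ba\in V$ and $\w\in V^\perp$.

Let $(\ba+\w,\xi)\in\Theta^+$. For $0\le\tau\le\|\w\|^2$, put $v_\tau=\xi-c\|\ba\|^2-c\tau\in I$ and
\begin{align*}
\Lambda(\tau)=\frac1n\sum_{i=1}^nE\rho(y_i,\x_i^\top\ba+\sqrt\tau Z,v_\tau).
\end{align*}
Gaussian integration by parts gives
\begin{align*}
\Lambda'(\tau)=\frac1{2n}\sum_{i=1}^nEJ(y_i,\x_i^\top\ba+\sqrt\tau Z,v_\tau)\ge2\ka\Pr(|Z|\le1)\ge\ka .
\end{align*}
Here we used (\ref{eq:heat}) to discard the outliers and the event $|Z|>1$, and (\ref{eq:J}) for what remains. Now $\Lambda(0)=L(\ba,\xi)$, and Lemma~\ref{lem:subspace} gives $|L(\ba+\w,\xi)-\Lambda(\|\w\|^2)|\le\de$. Hence
\begin{align}
\label{eq:growth}
L(\ba+\w,\xi)\ge L(\ba,\xi)+\ka\|\w\|^2-\de\qquad\text{on }\Theta^+ .
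\end{align}

Next, let $\Theta_r=\{(\ba+\w,\xi)\in\Theta':\|\w\|\le r\}$, which is convex. Take a point of $\Theta_r$ and a unit vector $\e\in V^\perp$. Then $(\ba,\xi)\in\Theta'$, so $(\ba\pm r\e,\xi)\in\Theta^+$. By (\ref{eq:growth}) and Taylor's theorem,
\begin{align*}
\tfrac32\ka r^2\le L(\ba+r\e,\xi)+L(\ba-r\e,\xi)-2L(\ba,\xi)\le r^2\partial_{\e}^2L(\ba,\xi)+C_0r^3/3 .
\end{align*}
Moving from $\ba$ to $\ba+\w$ changes the second derivative by at most $C_0r$. Therefore
\begin{align}
\label{eq:convex}
\partial_{\e}^2L\ge\tfrac32\ka-\tfrac43C_0r\ge\ka\qquad\text{on }\Theta_r .
\end{align}

\medskip\noindent{\it Step 3: The posterior lies in $\Theta_r$.}
Given $(\ba,\xi)$, the vector $\w$ ranges over a centered ball in $V^\perp$ of radius at most $B$. If this radius is at most $r$, there is nothing to prove. Otherwise, let $r_1=\ka r^2/(4C_0)\le r$. We have $L\le L(\ba,\xi)+\ka r^2/4$ for $\|\w\|\le r_1$, while (\ref{eq:growth}) gives $L\ge L(\ba,\xi)+3\ka r^2/4$ for $\|\w\|>r$. The prior density varies by a factor of at most $e^{Cp}$. Hence the conditional posterior probability of $\|\w\|>r$ is at most
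\begin{align*}
e^{Cp}(B/r_1)^p\exp(-n\ka r^2/2)\le\exp(-n\ka r^2/4)
\end{align*}
for $n\ge C'p$. The bound is uniform in $(\ba,\xi)$, and it is less than $\ep/2$ if $K$ is large. It thus suffices to sample the posterior restricted to $\Theta_r$ within distance $\ep/2$.

\medskip\noindent{\it Step 4: The algorithm.}
Let $U=nL-\log\pi$, as a function of $\bth$. The Hessian of $\log\pi$ in these coordinates has norm $O(p)$. So, for $n\ge Cp$, the Hessian $\nabla^2U$ on $\Theta_r$ has norm at most $2C_0n$. By (\ref{eq:convex}), it is at least $\ka n/2$ along $V^\perp$.

Let $\Pi\bth=(\ba,\xi)$ be the projection onto $V\times\R$, a space of dimension $k\le D+1$. For a vector $\e=\e_1+\e_2$ with $\e_2=\Pi\e$,
\begin{align*}
\e^\top(\nabla^2U)\e\ge n\Big(\frac\ka2\|\e_1\|^2-4C_0\|\e_1\|\|\e_2\|-2C_0\|\e_2\|^2\Big)\ge-\la\|\e_2\|^2,
\end{align*}
where $\la=n(8C_0^2/\ka+2C_0)$. Consequently,
\begin{align*}
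U_{\z}(\bth)=U(\bth)+\la\|\Pi\bth-\z\|^2/2
\end{align*}
is convex on $\Theta_r$ for every $\z\in V\times\R$.

Take a cubic lattice of mesh $\la^{-1/2}$ in $V\times\R$, and let $\Zc$ be the set of its points of norm at most $B+v_1+\sqrt k$. Then $|\Zc|\le Cn^{(D+1)/2}$. The function $\Omega(\bth)=\sum_{\z\in\Zc}\exp(-\la\|\Pi\bth-\z\|^2/2)$ satisfies
\begin{align*}
e^{-k/8}\le\Omega(\bth)\le4^k\qquad\text{on }\Theta_r .
\end{align*}
The lower bound comes from the nearest lattice point. The upper bound comes from $\sum_{j\in\mathbb Z}e^{-(x-j)^2/2}\le1+\sqrt{2\pi}$.

Consider the following procedure.
\begin{enumerate}
\item Draw $\z\in\Zc$ with probability proportional to $\int_{\Theta_r}e^{-U_{\z}}$.
\item Draw $\bth\in\Theta_r$ from the density proportional to $e^{-U_{\z}}$.
\item Accept $\bth$ with probability $e^{-k/8}/\Omega(\bth)$. Otherwise, start again.
\end{enumerate}
The proposal density is proportional to $\Omega e^{-U}$. An accepted point therefore has exactly the restricted posterior distribution, and each round accepts with probability at least $5^{-k}$.

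For the first two operations, we use the following result of \citet{lovasz2006}. Let a convex body in $\R^{p+1}$ have diameter at most $R_0$ and contain a known ball of radius $r_0$. Let $U_0$ be convex and $\Lambda_0$-Lipschitz on it. Given membership and function evaluations, one can sample from the density proportional to $e^{-U_0}$ within total variation distance $\ep'$. One can also estimate its integral within a factor $1\pm\ep'$, with probability at least $1-\ep'$. Both tasks take time polynomial in $p$, $R_0/r_0$, $\Lambda_0R_0$ and $1/\ep'$.

Here, $\Theta_r$ has bounded diameter and contains a ball of constant radius centered at $(\bm0,(v_0+v_1)/2)$. Each $U_{\z}$ is $O(n)$-Lipschitz. Stop the procedure after $\lceil5^k\log(4/\ep)\rceil$ rounds, which adds at most $\ep/4$ to the error. Take $\ep'=\ep^2/(C|\Zc|)$ with $C$ large, so that the approximations in all rounds add at most another $\ep/4$. The total time is polynomial in $n/\ep$, and the theorem follows by taking $K$ large. \hfill$\Box$

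\section{Proof of Theorem 2}

We show that a sampler would solve the clique problem. Since (\ref{eq:noise}) is strict, we may assume that the parameters of $P$ are rational. Let $(\tau_\circ,v_\circ)$ minimize $\ell_P(\|\bbe\|^2,v)$ over $\Theta$, with $\tau_\circ=\|\bbe\|^2$. This pair can be chosen independently of $p$, and $\tau_\circ>0$ by (\ref{eq:noise}).

\medskip\noindent{\it Step 1: A cubic form.}
Take a graph with at least one edge, and let $\omega$ be the size of its largest clique. Use one coordinate for each vertex and one for each edge. By adding isolated vertices, we may assume that the dimension $p$ is large. Define
\begin{align*}
F(\bbe)=\sum_{\text{edges }\{j,k\}}\beta_j\beta_k\beta_{\{j,k\}} .
\end{align*}
By the theorem of \citet{motzkin1965}, the maximum of $\sum_{\text{edges}}z_jz_k$ over probability vectors is $(1-1/\omega)/2$. Suppose that the vertex coordinates of a unit vector have squared norm $b$. Maximizing over the edge coordinates by the Cauchy--Schwarz inequality, and then over the vertex coordinates, gives $b\sqrt{1-b}\,\{(1-1/\omega)/2\}^{1/2}$. This is largest at $b=2/3$, so
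\begin{align}
\label{eq:clique}
F^*=\max_{\|\e\|=1}|F(\e)|=\Big\{\frac2{27}\Big(1-\frac1\omega\Big)\Big\}^{1/2}\ge\frac1{\sqrt{27}} .
\end{align}

\medskip\noindent{\it Step 2: The data.}
The function $y\mapsto E\,\partial_t^3\rho(y,\sqrt{\tau_\circ}Z,v_\circ)$ is non-constant. It is also continuous, as integration by parts shows. So its integrals over two disjoint intervals of equal length, with rational endpoints, are different. Let $\Delta$ be a small positive rational multiple of the difference of their indicators, such that $|\Delta(y)|\le(\ga_0-\ga)\N(y|0,v_*)/2$. Then $\int\Delta=0$. The function
\begin{align*}
m(\tau,v)=\tau^{3/2}\int\Delta(y)\,E\,\partial_t^3\rho(y,\sqrt\tau Z,v)\,dy
\end{align*}
is bounded on the relevant range, and $m_\circ=|m(\tau_\circ,v_\circ)|>0$. None of these choices depends on the graph.

Let $\chi(\x)$ be $p^{-5}F(\x)$ clipped to $[-1,1]$. Generate $n$ independent pairs from
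\begin{align*}
\x\sim\N(\bm0,\bm I_p),\qquad y\,|\,\x\sim P(dy)+\chi(\x)\Delta(y)\,dy .
\end{align*}
Here $n$ is a fixed power of $p$, at least $p^{M+20}$ and at least twice what the supposed sampler requires, and $M$ is as in (\ref{eq:regular}). This takes polynomial time. The conditional law of $y$ dominates $\{(\ga_0+\ga)/2\}\N(0,v_*)$. The data therefore follow the scheme of Section~\ref{sec:model} with $\bbe_*=\bm0$ and a random set $\Kc$, independent of the covariates, such that $|\Kc|\ge\ga n$ with probability $1-o(1)$.

Let $L_\infty(\bbe,v)=E\rho(y,\x^\top\bbe,v)$. For distinct $j,k,l$ and a smooth function $h$ of polynomial growth, together with its derivatives, integration by parts gives
\begin{align*}
E[x_jx_kx_lh(\x^\top\bbe)]=\beta_j\beta_k\beta_l\,Eh'''(\|\bbe\|Z).
\end{align*}
Moreover, $|\chi-p^{-5}F|\le p^{-10}F^2$ and $\{EF(\g)^4\}^{1/4}\le3p$. Writing $\bbe=\sqrt\tau\,\e$ with $\|\e\|=1$, we obtain, uniformly on $\Theta$,
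\begin{align}
\label{eq:landscape}
L_\infty(\bbe,v)=\ell_P(\tau,v)+p^{-5}m(\tau,v)F(\e)+O(p^{-8}).
\end{align}

\medskip\noindent{\it Step 3: Posterior draws nearly minimize $L_\infty$.}
Let $L_n(\bbe,v)=n^{-1}\sum_i\rho(y_i,\x_i^\top\bbe,v)$. By (\ref{eq:regular}), the summands are bounded by $C(1+\|\x_i\|)^{M+1}$ and are Lipschitz in $(\bbe,v)$ with the same bound. For a class that is Lipschitz in a parameter ranging over a bounded subset of $\R^{p+1}$, the expected uniform deviation is at most $C\sqrt{p/n}$ times the $L^2$ norm of such a bound \citep[Theorems 2.7.11 and 2.14.2]{vaart1996}. Thus
\begin{align*}
E\sup_\Theta|L_n-L_\infty|\le Cp^{M/2+1}n^{-1/2}\le Cp^{-9},
\end{align*}
and $\sup_\Theta|L_n-L_\infty|\le p^{-8}$ with probability $1-o(1)$.

The function $L_\infty$ has a bounded Lipschitz constant, and $\Theta$ is convex. Shrink $\Theta$ by a factor $p^{-8}/C$ toward a minimizer of $L_\infty$. On the resulting set, $L_\infty\le\min L_\infty+p^{-8}$, and its prior probability is at least $e^{-Cp\log p}$. On the event above, the posterior probability that
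\begin{align}
\label{eq:nearmin}
L_\infty(\bbe,v)\le\min_\Theta L_\infty+4p^{-8}
\end{align}
is therefore at least $1-\exp(Cp\log p-np^{-8})=1-o(1)$. A sampler with $\ep=1/2$ that succeeds on the data with probability at least $1/2$ returns a point satisfying (\ref{eq:nearmin}) with probability at least $1/4-o(1)$.

\medskip\noindent{\it Step 4: Reading off the clique number.}
Let $(\sqrt\tau\,\e,v)$ satisfy (\ref{eq:nearmin}). Since $F$ is odd, the best direction at any $(\tau',v')$ makes the second term of (\ref{eq:landscape}) equal to $-p^{-5}|m(\tau',v')|F^*$. Comparing with $(\tau_\circ,v_\circ)$, and using $\ell_P(\tau,v)\ge\ell_P(\tau_\circ,v_\circ)$, we get
\begin{align*}
|m(\tau,v)|F^*\ge m_\circ F^*-Cp^{-3}.
\end{align*}
Hence $|m(\tau,v)|\ge m_\circ/2$ for large $p$, and $\tau$ is bounded away from zero. Comparing with the best direction at $(\tau,v)$ itself then gives $F^*-|F(\e)|\le Cp^{-3}$.

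To decide whether $\omega\ge k$, where $2\le k\le p$, answer yes exactly when
\begin{align*}
F(\e)^2>\frac2{27}\Big(1-\frac1{k-1}\Big).
\end{align*}
By (\ref{eq:clique}), this never happens if $\omega<k$. If $\omega\ge k$, then $(F^*)^2$ exceeds the threshold by at least $2/(27p^2)$, so the answer is yes with probability at least $1/4-o(1)$. Repetition shows that the clique problem is in RP, and hence NP $=$ RP. The argument is unchanged when $v$ is fixed at $1$ and $\bbe$ ranges over a ball. \hfill$\Box$

\section{Proof of Theorem 3}

Under model (\ref{eq:model_1}), put $u=(y-t)/\sqrt v$. The derivatives of $\rho$ in $(t,v)$ of orders one to three are linear combinations of $1$ and of the functions $u^l\psi^{(j)}(u)$ with $l\le j+1$ and $j\le2$. Their coefficients are bounded for $v$ in a compact interval. So these derivatives are bounded by (\ref{eq:smooth}). Since $\rho(y,0,1)=0$, condition (\ref{eq:regular}) follows. Direct differentiation gives
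\begin{align*}
J=j_c(u)/v,\qquad j_c(u)=\psi'(u)+c\{u\psi(u)-1\}.
\end{align*}
Integration by parts gives $\int j_cf=\int\psi^2f>0$, so $j_c$ is positive on an interval. If (\ref{eq:psi}) holds, Theorem~\ref{thm:tractable} therefore applies.

The regularity assumptions of Theorem~\ref{thm:hard} hold for every $f$ satisfying (\ref{eq:smooth}). Indeed, $y\mapsto E\,\partial_t^3\rho(y,\sqrt\tau Z,v)$ is a Gaussian convolution of a rescaling of the integrable function $\psi''$. If it were constant, it would vanish, and then $\psi''=0$ by taking Fourier transforms. With (\ref{eq:smooth}), this forces $\psi=0$, which is impossible for a density.

Now suppose that (\ref{eq:psi}) fails for every $c\in[0,1]$. Note that $j_c=(1-c)j_0+cj_1$. If the convex hull of $\{(j_0(u),j_1(u)):u\in\R\}$ missed the open negative quadrant, a separating line would give $c\in[0,1]$ with $j_c\ge0$ everywhere. So there is a finitely supported $G$ with
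\begin{align*}
a_0=\int j_0\,dG<0,\qquad a_1=\int j_1\,dG<0 .
\end{align*}
At $(\tau,v)=(0,1)$, we have $2\partial_\tau\ell_G=a_0$ and $2\partial_v\ell_G=a_0-a_1$. Take $v_1=1$ and $v_0=1-\de$. As $\de\to0$,
\begin{align*}
2\{\ell_G(\de,1-\de)-\ell_G(0,1)\}&=a_1\de+o(\de),\\
\min_{v_0\le v\le v_1}2\{\ell_G(0,v)-\ell_G(0,1)\}&=\min\{0,a_1-a_0\}\de+o(\de).
\end{align*}
Since $a_1<\min\{0,a_1-a_0\}$, condition (\ref{eq:noise}) holds for $G$ when $\de$ is small. It then holds for $P=\ga_0\N(0,1)+(1-\ga_0)G$ when $\ga_0$ is small, and Theorem~\ref{thm:hard} completes the proof. \hfill$\Box$

\end{document}
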